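# Optimality Conditions and a Sharp Penalty Threshold for Monte Carlo Approximation of Regular Stochastic Programs with Complementarity Constraints and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Monte Carlo sampling and penalty method of Lin and Fukushima, with $k$ samples and penalty parameter $\rho_k\to\infty$. We first show that its convergence theorem for stationary points needs correction, and we prove a corrected version. We then consider second-order stationary points, for data with locally Lipschitz gradients. The limit is assumed to be $R$-regular: it is feasible, satisfies a linear independence condition, and has power-law tails of order at most $R$ near its worst scenarios. If $\rho_k=o((k/\log k)^{1+3/R})$, then with probability one every such limit is M-stationary, provided that each biactive constraint has a single tail exponent. For almost every linear perturbation of the objective, the limit is strongly stationary without this proviso. The growth condition for M-stationarity is sharp for every $R>0$. With independent resampling, any penalty sequence of at least the critical order produces, for some problem, local minimizers with an $R$-regular limit that is not M-stationary. With nested samples, the exponent $1+3/R$ is sharp.

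**Key words.** Stochastic mathematical program with complementarity constraints, recourse, vanishing constraints, Monte Carlo sampling, penalty method, M-stationarity.

## 1 Introduction

Sampling methods for stochastic mathematical programs with complementarity constraints have been developed for several models. Lin, Xu and Fukushima [14] and Liu, Xu and Ye [15] combined sampling with penalization when complementarity is imposed on expectations. Lin, Chen and Fukushima [12] treated linear complementarity constraints imposed scenario by scenario. Our subject is the nonlinear here-and-now model of Lin and Fukushima [13]:

$$
\begin{aligned}
\min\quad&\mathbb E[f(x,y,\omega)+\sigma\|z(\omega)\|^2]\\
\text{s.t.}\quad&g(x)\le0,\quad h(x)=0,\\
&0\le y\perp F(x,y,\omega)+z(\omega)\ge0,\quad z(\omega)\ge0\quad\text{a.s.},
\end{aligned}\tag{1.1}
$$

where $\sigma>0$ and $w=(x,y)\in\mathbb R^n\times\mathbb R^m$. Put $u:=\max\{-F,0\}$ and $v:=\max\{F,0\}$. It is shown in [13] that eliminating the recourse gives the equivalent problem

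$$
\begin{aligned}
\min\quad&\theta(w):=\mathbb E[f(w,\omega)+\sigma\|u(w,\omega)\|^2]\\
\text{s.t.}\quad&w\in\mathcal F,\qquad y_iF_i(w,\omega)\le0\ \text{ a.s.},\quad i=1,\dots,m,
\end{aligned}\tag{1.2}
$$

where $\mathcal F:=\{w\mid g(x)\le0,\ h(x)=0,\ y\ge0\}$. With $\mathbb E_k$ denoting the average over $k$ samples, the method of [13] solves

$$
\min_{w\in\mathcal F}\ \Phi_k(w):=\mathbb E_k\Big[f+\sigma\|u\|^2+\rho_k\sum_{i=1}^m y_i^2v_i^2\Big],\qquad\rho_k\to\infty.\tag{1.3}
$$

Theorem 4.2 of [13] asserts that feasible limits of Karush–Kuhn–Tucker (KKT) points of (1.3) are almost surely stationary for (1.2), under a generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) and further conditions. The GMFCQ forces $F_i\le0$ a.s. whenever $y_i=0$, so it excludes the ordinary case $y_i=0<F_i$. Geiersbach and Milz [5] recently proved consistency of sampled and penalized KKT points for general almost sure constraints. They use Robinson's constraint qualification, which fails for (1.2) whenever $y_i=0\le\max_\omega F_i$.

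For deterministic problems, Fukushima and Pang [4], Scholtes [17], Hu and Ralph [8], and Huang, Yang and Zhu [9] excluded spurious limits by exhibiting directions of negative curvature. We borrow this idea. It does not transfer directly, because the sampled constraints have arbitrarily many nearly parallel gradients. In fact, its validity turns out to depend on the growth of $\rho_k$.

Our results are the following.

- **Stationary points.** Theorem 4.2 of [13] is false as stated in the version cited (Examples 3.1 and 3.2). Under a constraint qualification that admits $y_i=0\le\max_\omega F_i$, feasible limits of inexact KKT points are T-stationary, with measures as multipliers (Theorem 4.1).

- **Second-order stationary points.** Suppose that the gradients are locally Lipschitz and
$$
\rho_k=o\big((k/\log k)^{1+3/R}\big).\tag{1.4}
$$
Then $R$-regular limits (Definition 2.3) of second-order stationary points are M-stationary, provided that each biactive constraint has a single tail exponent (Theorem 4.2). For almost every linear perturbation of the objective, they are strongly stationary without this proviso (Corollary 4.1). The choice $\rho_k=k$ satisfies (1.4) for every $R$.

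- **Sharpness.** With independent resampling, the M-stationarity conclusion fails for some problem whenever $\rho_k$ has at least the order in (1.4), even for local minimizers. With nested samples, it fails whenever $\rho_k$ has at least the order $k^{1+3/R}$ (Theorem 4.3).

The first result adapts standard penalty arguments. The other two are the main contribution, and we know of no earlier threshold of this kind for (1.3).

Throughout, $\Omega\subset\mathbb R^l$ is compact and is the support of the law $p$ of $\omega$. The symbol $\nabla$ refers to $w$. The functions $f,F,g,h$ and their gradients are jointly continuous in all arguments. Where indicated, we also assume:

**(L)** $\nabla f,\nabla F,\nabla g,\nabla h$ are locally Lipschitz in $w$, uniformly in $\omega$.

We write $e_i\in\mathbb R^{n+m}$ for the unit vector of the coordinate $y_i$, $d_i:=e_i^Td$, and $t_+:=\max\{t,0\}$. We call $f+\sigma\|u\|^2$ the *cost* and abbreviate "with probability one" to w.p.1.

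## 2 Optimality Conditions

Let $\varphi_i(w):=\max_{\omega\in\Omega}F_i(w,\omega)$. A point $w\in\mathcal F$ is feasible for (1.2) exactly when $y_i\varphi_i(w)\le0$ for all $i$. These are vanishing constraints in the sense of Achtziger and Kanzow [1]. At a feasible point $w^*$, put

$$
\mathcal I_Y:=\{i\mid y_i^*=0\},\qquad \mathcal I_B:=\{i\in\mathcal I_Y\mid\varphi_i(w^*)=0\}.
$$

Indices in $\mathcal I_B$ are called *biactive*. Let $\Omega_i:=\{\omega\in\Omega\mid F_i(w^*,\omega)=0\}$ if $\varphi_i(w^*)=0$, and $\Omega_i:=\emptyset$ otherwise. The following are semi-infinite versions of the concepts in [1, 3, 7].

**Definition 2.1** A feasible point $w^*$ is *weakly stationary* if there are vectors $\alpha,\beta,\gamma$ and finite nonnegative Borel measures $\mu_i$ such that

$$
\nabla\theta(w^*)+\nabla g(x^*)\alpha+\nabla h(x^*)\beta-\sum_i\gamma_ie_i+\sum_i\int\nabla F_i(w^*,\omega)\,d\mu_i=0,\tag{2.1}
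$$

$$
0\le\alpha\perp g(x^*),\quad \gamma_i=0\ \text{ if }y_i^*>0,\quad\gamma_i\ge0\ \text{ if }\varphi_i(w^*)<0,\quad\mu_i(\Omega\setminus\Omega_i)=0.\tag{2.2}
$$

It is called

- *T-stationary* if also $\gamma_i\mu_i(\Omega)\le0$ for all $i\in\mathcal I_B$;
- *M-stationary* if also $\gamma_i\mu_i(\Omega)=0$ for all $i\in\mathcal I_B$;
- *strongly stationary* if also $\gamma_i\ge0$ and $\mu_i=0$ for all $i\in\mathcal I_B$.

Strong stationarity is the KKT system of (1.2) with measures $\nu_i\ge0$ as multipliers of $y_iF_i\le0$. Indeed, $\mu_i=y_i^*\nu_i$ when $y_i^*>0$. When $y_i^*=0$, the measure $\nu_i$ adds $-\int F_i\,d\nu_i$ to the multiplier of $y_i\ge0$. This number is nonnegative if $\varphi_i(w^*)\le0$ and can take any negative value otherwise. Stationarity in [13] is the same system with $\nu_i$ required to have a density with respect to $p$.

**Definition 2.2** The *basic constraint qualification* (BCQ) holds at $w^*$ if the T-stationarity system with $\nabla\theta(w^*)$ deleted has only the zero solution.

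For the second-order theory we need a description of the nearly worst scenarios. It is related to local reduction in semi-infinite programming [6] and to the level-set probabilities used in scenario optimization [16].

**Definition 2.3** Let $R>0$. A feasible point $w^*$ is *$R$-regular* if (a) and (b) hold.

(a) For each $i$ with $\varphi_i(w^*)=0$, there are finitely many disjoint compact sets $U\subset\Omega$, called the *clusters* of $i$. Each meets $\Omega_i$, and their union is a neighborhood of $\Omega_i$ in $\Omega$. Put

$$
t_U(w):=\max_{\omega\in U}F_i(w,\omega),\qquad C_U(w,s):=\{\omega\in U\mid F_i(w,\omega)\ge t_U(w)-s\}.
$$

Each cluster has constants $c,L>0$, $r\ge0$ and $q\in[1,2]$, with $qr\le R$, such that

$$
p(C_U(w,s))=(c+o(1))s^r\quad\text{as }w\to w^*,\ s\downarrow0,\tag{2.3}
$$

$$
\|\nabla F_i(w,\omega)-\nabla F_i(w,\omega')\|\le Ls^{1/q}\quad\text{for }\omega,\omega'\in C_U(w,s).\tag{2.4}
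$$

Here (2.4) is required for $w$ near $w^*$ and small $s\ge0$. The value $r=0$ is allowed only if $F_i(w,\cdot)$ is constant on $U$ for all $w$ near $w^*$.

(b) Let $b_U$ be the value of $\nabla F_i(w^*,\cdot)$ on $U\cap\Omega_i$, which is unique by (2.4). The gradients of the active $g_j$ and of all $h_j$, the vectors $e_i$ for $i\in\mathcal I_Y$, and the vectors $b_U$ for all clusters of all indices are linearly independent.

We call $r$ the *tail exponent* of $U$. A cluster is *leading* if its exponent is the largest among the clusters of the same index. Since $\int\nabla F_i\,d\mu_i=\sum_U\mu_i(U)b_U$, condition (b) implies the BCQ and the uniqueness of $\alpha,\beta,\gamma$ and $\mu_i(U)$.

Condition (a) holds in the usual nondegenerate situation.

**Proposition 2.1** *Suppose that every $\Omega_i$ is finite and that each $\bar\omega\in\Omega_i$ is the origin of local $C^2$ coordinates $(a,b)\in\mathbb R^j\times\mathbb R^{l-j}$ in which:*

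- *$\Omega=\{a\ge0\}$, and $p$ has a continuous positive density on this set;*
- *$F_i$ is $C^2$ in $(w,a,b)$;*
- *$\lambda:=-\nabla_aF_i(w^*,0)$ has positive entries, and $H:=-\nabla^2_{bb}F_i(w^*,0)$ is positive definite.*

*Then (a) holds with $R=2l-1$. It holds with $R=l$ if each $\bar\omega$ is an interior point $(j=0)$ or a vertex $(j=l)$.*

**Proof.** Let $U$ be a small compact neighborhood of $\bar\omega$ in $\Omega$. The sets $C_U(w,s)$ shrink to $\bar\omega$ as $(w,s)\to(w^*,0)$. The implicit function theorem gives a solution $b(w)$ of $\nabla_bF_i(w,0,b)=0$. By Taylor's formula,

$$
F_i(w,0,b(w))-F_i(w,a,b)=(1+o(1))\Big(\lambda^Ta+\tfrac12(b-b(w))^TH(b-b(w))\Big)
$$

as $(w,a,b)\to(w^*,0,0)$ with $a\ge0$. Hence $t_U(w)=F_i(w,0,b(w))$. Scaling $a$ by $s$ and $b-b(w)$ by $\sqrt s$ gives (2.3) with $r=(l+j)/2$. The diameter of $C_U(w,s)$ is $O(s)$ if $j=l$ and $O(\sqrt s)$ otherwise. So (2.4) holds with $q=1$ and $q=2$, respectively. ∎

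The next lemma, in the spirit of Spingarn and Rockafellar [18], is proved in the appendix.

**Lemma 2.1** *Assume (L), and replace $f$ by $f+\pi^Tw$. For Lebesgue almost every $\pi\in\mathbb R^{n+m}$, each $R$-regular weakly stationary point satisfies $\gamma_i\ne0$ for all $i\in\mathcal I_Y$ and $\mu_i(U)>0$ for all clusters.*

## 3 Monte Carlo Sampling and Penalty Approximations

For each $k$, the samples $\omega_1,\dots,\omega_k$ are independent with law $p$, and $p_k$ is their empirical measure. Unless stated otherwise, the dependence between different values of $k$ is arbitrary. Two special cases are *independent resampling* for each $k$ and *nested samples*, which are the first $k$ terms of one sequence.

Two examples show why the conclusion of [13, Theorem 4.2] has to change. In both, $n=m=1$, $p$ is uniform on $[-1,1]$, $F=x-|\omega|$, and $\psi_k(x):=\mathbb E_k(x-|\omega|)_+^2$. We prescribe the cost, which determines $f$. The functions $\nabla f$, $F$ and $\nabla F$ are then globally Lipschitz in $w$, uniformly in $\omega$.

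**Example 3.1** Take the cost $-x+(y-1)^2$ and the constraint $x\le1/2$. Since $\Phi_k(0,1)=0$, global minimizers $w^k$ of (1.3) exist and satisfy $(y^k-1)^2\le x^k\le1/2$. Thus $\rho_k\psi_k(x^k)$ is bounded, and $w^k\to(0,1)$ w.p.1. All hypotheses of [13, Theorem 4.2] hold, with the direction $(-1,0)$ in the GMFCQ. But the only multiplier is the Dirac measure at $0$, which has no density.

**Example 3.2** Take the cost $-x-y$. The function $W(x):=x+1/(4\rho_k\psi_k(x))$ attains its minimum over $x>\min_\ell|\omega_\ell|$ at some $x^k$. With $y^k:=1/(2\rho_k\psi_k(x^k))$, we have $\nabla\Phi_k(w^k)=0$. For every $\epsilon>0$,

$$
x^k+y^k/2=W(x^k)\le W(\epsilon)\to\epsilon\quad\text{w.p.1},
$$

so $w^k\to(0,0)$. At this point $F<0$ a.s., and the hypotheses of [13, Theorem 4.2] hold with the direction $(0,1)$. However, (2.1) forces $\gamma=-1$ and $\mu(\Omega)=1$. The limit is T-stationary but not M-stationary.

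We next estimate the sample moments of the constraint violation. Put $\eta_k:=(\log k)/k$. For a cluster $U$ of $i$ and a point $w^k$, write

$$
t_U:=t_U(w^k),\qquad U^+:=\{\omega\in U\mid F_i(w^k,\omega)\ge0\},\qquad M_j(U):=\int_{U^+}F_i(w^k,\omega)^j\,dp_k,
$$

where $j=0,1,2$ and $M_0(U)=p_k(U^+)$. Limit points are random, so the exceptional event below must not depend on them.

**Lemma 3.1** *There is an event of probability one on which the following hold.*

(i) *$p_k\to p$ weakly.*

(ii) *Let $w^*$ be any $R$-regular point and $U$ any of its clusters. Let $w^k\to w^*$ along any subsequence, with $t_U>0$. If $t_U^r=O(\eta_k)$, then $M_0(U)=O(\eta_k)$. If $t_U^r/\eta_k\to\infty$, then*

$$
M_0(U)\sim ct_U^r,\qquad M_1(U)\sim\frac{c\,t_U^{r+1}}{r+1},\qquad M_2(U)\sim\frac{2c\,t_U^{r+2}}{(r+1)(r+2)}.\tag{3.1}
$$

**Proof.** (i) Apply Hoeffding's inequality and the Borel–Cantelli lemma to a countable dense subset of $C(\Omega)$.

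(ii) Bernstein's inequality [2] gives, for every Borel set $A$ and $z>0$,

$$
\Pr\Big(|p_k(A)-p(A)|>\sqrt{2p(A)z/k}+z/k\Big)\le2e^{-z}.
$$

Fix an index $i$, an integer $\nu\ge1$, and a finite union $V$ of open balls with rational centers and radii. Consider the sets

$$
A(w,\tau):=\{\omega\in V\cap\Omega\mid F_i(w,\omega)\ge\tau\},
$$

where $(w,\tau)$ ranges over the grid $k^{-\nu}\mathbb Z^{n+m+1}\cap[-\nu,\nu]^{n+m+1}$. Take $z=(\nu(n+m+1)+2)\log k$. A union bound and the Borel–Cantelli lemma show that, w.p.1,

$$
|p_k(A)-p(A)|=O\big(\sqrt{p(A)\eta_k}+\eta_k\big)\tag{3.2}
$$

uniformly over these sets. We intersect the event in (i) with these events over the countably many triples $(i,\nu,V)$.

Now fix $w^*$, $U$ and $w^k$. If $r=0$, then $U$ is open and closed in $\Omega$, and $M_j(U)=p_k(U)t_U^j$. The claim then follows from (i).

Let $r>0$. Choose $V\supset U$ disjoint from the other clusters of $i$, and choose $\nu>\max\{1/r,\|w^*\|+1\}$. For $(w,\tau)$ near $(w^*,0)$, compactness gives $A(w,\tau)=C_U(w,t_U(w)-\tau)$.

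Suppose that $s_k\to0$ and $s_k^r\ge\eta_k$, so that $k^{-\nu}=o(s_k)$. The function $F_i$ is locally Lipschitz in $w$, uniformly in $\omega$. Hence $C_U(w^k,s_k)$ lies between two grid sets of the form $C_U(\hat w^k,s_k^\pm)$, where $\hat w^k-w^k=O(k^{-\nu})$ and $s_k^\pm\sim s_k$. By (2.3) and (3.2),

$$
p_k(C_U(w^k,s_k))=(c+o(1))s_k^r+O\big(\sqrt{s_k^r\eta_k}\big).\tag{3.3}
$$

Since $U^+=C_U(w^k,t_U)$, the choice $s_k=\max\{t_U,\eta_k^{1/r}\}$ proves the first assertion.

For the second, (3.3) gives $p_k(C_U(w^k,\lambda t_U))/t_U^r\to c\lambda^r$ for each $\lambda\in(0,1]$. These ratios are bounded by their value at $\lambda=1$. Now apply dominated convergence to

$$
M_j(U)=j\int_0^{t_U}(t_U-s)^{j-1}p_k(C_U(w^k,s))\,ds,\qquad j=1,2.\qquad∎
$$

## 4 Convergence Analysis

Sequences in this section may be indexed by any infinite subset of $\mathbb N$, so statements about limits cover all accumulation points. In Sections 4.1 and 4.2 we work on the event of Lemma 3.1.

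### 4.1 Limiting behavior of stationary points

We call $\{w^k\}\subset\mathcal F$ *approximately stationary* if there are multipliers $\alpha^k,\beta^k,\zeta^k$, with $0\le\alpha^k\perp g(x^k)$ and $0\le\zeta^k\perp y^k$, such that $\nabla\mathcal L_k(w^k)\to0$. Here

$$
\mathcal L_k(w):=\Phi_k(w)+g(x)^T\alpha^k+h(x)^T\beta^k-y^T\zeta^k.
$$

With $v_i$ evaluated at $w^k$, define

$$
d\mu_i^k:=2\rho_k(y_i^k)^2v_i\,dp_k,\qquad a_i^k:=2\rho_ky_i^k\,\mathbb E_kv_i^2,\qquad\gamma_i^k:=\zeta_i^k-a_i^k.
$$

Then

$$
\nabla\mathcal L_k(w^k)=\mathbb E_k\nabla(f+\sigma\|u\|^2)+\nabla g\,\alpha^k+\nabla h\,\beta^k-\sum_i\gamma_i^ke_i+\sum_i\int\nabla F_i\,d\mu_i^k,\tag{4.1}
$$

$$
y_i^ka_i^k=\int v_i\,d\mu_i^k.\tag{4.2}
$$

**Theorem 4.1** *Let $\rho_k\to\infty$. W.p.1, the following hold for every approximately stationary sequence $w^k\to w^*$.*

(i) *If $\Phi_k(w^k)$ is bounded above, then $w^*$ is feasible for (1.2).*

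(ii) *If $w^*$ is feasible and satisfies the BCQ, then $(\alpha^k,\beta^k,\gamma^k,\mu^k)$ is bounded, and each of its weak accumulation points is a T-stationarity multiplier for $w^*$.*

**Proof.** (i) Dividing $\Phi_k(w^k)$ by $\rho_k$ and using Lemma 3.1(i), we get $\sum_i(y_i^*)^2\,\mathbb Ev_i(w^*,\omega)^2=0$. Since $\mathcal F$ is closed, $w^*$ is feasible.

(ii) Let $S_k:=1+\|\alpha^k\|+\|\beta^k\|+\|\gamma^k\|+\sum_i\mu_i^k(\Omega)$. As $\Omega$ is compact, every subsequence has a further subsequence along which $(1,\alpha^k,\beta^k,\gamma^k,\mu^k)/S_k$ converges weakly to a nonzero limit $(\lambda_0,\alpha,\beta,\gamma,\mu)$. By (4.1), this limit satisfies (2.1) with $\lambda_0\nabla\theta$ in place of $\nabla\theta$. Clearly $0\le\alpha\perp g(x^*)$. We check the remaining conditions.

- If $\mu_i^k\ne0$, then $y_i^k>0$, so $\gamma_i^k=-a_i^k\le0$. Hence $\gamma_i\mu_i(\Omega)\le0$.
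- If $\varphi_i(w^*)<0$, then eventually $\mu_i^k=0$ and $a_i^k=0$. Hence $\mu_i=0$ and $\gamma_i\ge0$.
- If $\varphi_i(w^*)=0$, then for every $\epsilon>0$ the measure $\mu_i^k$ is eventually carried by the closed set $\{F_i(w^*,\cdot)\ge-\epsilon\}$. Hence $\mu_i$ is carried by $\Omega_i$.
- If $\varphi_i(w^*)>0$, then $y_i^k\to0$ and $\mathbb E_kv_i^2$ has a positive limit. Therefore $\mu_i^k(\Omega)=y_i^k|\gamma_i^k|\,\mathbb E_kv_i/\mathbb E_kv_i^2=o(S_k)$, and $\mu_i=0$.
- If $y_i^*>0$, then eventually $\zeta_i^k=0$, and $v_i\to0$ uniformly. By (4.2), $a_i^k=o(S_k)$, and $\gamma_i=0$.

The BCQ now excludes $\lambda_0=0$. Thus $S_k$ is bounded, and division by $\lambda_0$ gives the assertion. ∎

If there is no biactive index, the limit in (ii) is strongly stationary. In general, Example 3.2 shows that T-stationarity cannot be replaced by M-stationarity for any choice of $\rho_k\to\infty$.

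### 4.2 Limiting behavior of second-order stationary points

Since $\Phi_k$ need not be twice differentiable, we use the upper second derivative

$$
D^2\phi(w;d):=\limsup_{\tau\downarrow0}\frac{\phi(w+\tau d)+\phi(w-\tau d)-2\phi(w)}{\tau^2},
$$

which is subadditive in $\phi$. An approximately stationary sequence is called *second-order stationary* if there are numbers $0\le K_k=o(\rho_k^{1/(R+3)})$ such that

$$
D^2\mathcal L_k(w^k;d)\ge-K_k\|d\|^2\tag{4.3}
$$

for all $d$ orthogonal to the gradients of the constraints of $\mathcal F$ active at $w^k$. In particular, any fixed lower bound on the curvature suffices.

Under (L), local minimizers $w^k$ of (1.3) that converge to an $R$-regular point satisfy (4.3) with $K_k=0$ for large $k$. Indeed, the active gradients are then independent, so there are multipliers with $\nabla\mathcal L_k(w^k)=0$. There is also a curve $w^k+\tau d+o(\tau)$ that keeps the active constraints active, and on it $\mathcal L_k\ge\mathcal L_k(w^k)$. As $\nabla\mathcal L_k$ is locally Lipschitz, it follows that $\mathcal L_k(w^k\pm\tau d)\ge\mathcal L_k(w^k)-o(\tau^2)$.

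We can now state our main theorem.

**Theorem 4.2** *Let $R>0$. Assume (L), $\rho_k\to\infty$ and (1.4). W.p.1, every $R$-regular limit $w^*$ of a second-order stationary sequence is T-stationary and satisfies*

$$
\gamma_i\,\mu_i(U)=0\quad\text{for every }i\in\mathcal I_B\text{ and every leading cluster }U\text{ of }i.\tag{4.4}
$$

*In particular, $w^*$ is M-stationary if, for each biactive index, all clusters of that index have the same tail exponent. This is the case when each biactive constraint has a unique worst scenario.*

**Proof.** By Theorem 4.1, we may assume that the multipliers converge to T-stationarity multipliers. Suppose that (4.4) fails for an index $i$ and a leading cluster $U'$. Then $\gamma_i<0$ and $\mu_i(U')>0$.

Write $\bar y:=y_i^k$, $\rho:=\rho_k$ and $\delta:=\rho^{-1/(R+3)}$. For large $k$ we have $\bar y>0$, and the set $\{F_j(w^k,\cdot)\ge0\}$ lies in the clusters of $j$ whenever $\varphi_j(w^*)=0$. Since the clusters of $i$ are disjoint and compact,

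$$
\bar y\to0,\qquad a_i^k\to-\gamma_i>0,\qquad\mu_i^k(U')\to\mu_i(U')>0.
$$

For the clusters $U$ of $i$, we also have

$$
\mu_i^k(U)=2\rho\bar y^2M_1(U),\qquad\bar ya_i^k=2\rho\bar y^2\sum_UM_2(U).\tag{4.5}
$$

We will construct a direction that violates (4.3).

(a) *Dense and sparse clusters.* Pass to a subsequence along which every cluster of every index is of one of two types:

- *dense*: $t_U>0$ and $t_U^r/\eta_k\to\infty$;
- *sparse*: either $t_U\le0$ throughout, or $t_U>0$ and $t_U^r=O(\eta_k)$, which forces $r>0$.

Dense clusters satisfy (3.1). Condition (1.4) says that $\eta_k=o(\delta^R)$. Using Lemma 3.1 and $r\le qr\le R$, we find that sparse clusters satisfy

$$
(t_U)_+=o(\delta),\quad M_1(U)=o(\delta^{R+1}),\quad M_2(U)=o(\delta^{R+2}),\quad M_0(U)(t_U)_+^{2/q}=o(\delta^{R+2}).\tag{4.6}
$$

(b) *We show that $\bar y=O(\delta)$.* By (4.2), $\bar ya_i^k\le\mu_i^k(\Omega)\max_Ut_U$. Along a further subsequence, some fixed cluster $U$ of $i$ therefore has $t_U>0$ and $\bar y=O(t_U)$. If $U$ is sparse, the claim follows from (4.6). If $U$ is dense, then (3.1) and (4.5) give

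$$
\rho\bar y^{R+3}\le\rho\bar y^{r+3}=O(\rho\bar y^2t_U^{r+1})=O(\mu_i^k(U))=O(1).
$$

(c) *We show that $t_U=O(\bar y)$ for every dense cluster $U$ of $i$.* By (b), (4.5) and (4.6), the $\mu_i^k$-mass of each sparse cluster tends to zero. So $U'$ is dense. Let $r'$ be its exponent. Then

$$
t_{U'}=O\Big(\frac{M_2(U')}{M_1(U')}\Big)=O\Big(\frac{\bar ya_i^k}{\mu_i^k(U')}\Big)=O(\bar y).
$$

Hence $\mu_i^k(U')=O(\rho\bar y^{r'+3})$, which gives $1/(\rho\bar y)=O(\bar y^{r'+2})$. For any dense cluster $U$ of $i$, (3.1) and (4.5) now yield

$$
t_U^{r+2}=O(M_2(U))=O(1/(\rho\bar y))=O(\bar y^{r'+2}).
$$

Since $r\le r'$, the claim follows.

(d) *The direction.* For each cluster $U$ of each index $j$, let $b_U^k$ be the value of $\nabla F_j(w^k,\cdot)$ at a maximizer of $F_j(w^k,\cdot)$ over $U$. Then $b_U^k\to b_U$. Put $s_U:=2M_1(U)/M_0(U)$ for the dense clusters of $i$, and $s_U:=0$ for all other clusters. By (c), $s_U=O(\bar y)$.

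By Definition 2.3(b), there is a vector $d=d^k$ with $\|d\|=O(\bar y)$ such that

$$
d_i=-\bar y,\qquad d_j=0\ \ (j\in\mathcal I_Y\setminus\{i\}),\qquad(b_U^k)^Td=s_U\ \text{ for all }U,
$$

and such that $d$ is orthogonal to all $\nabla h_j(x^k)$ and to those $\nabla g_j(x^k)$ with $g_j(x^*)=0$. Because $\bar y>0$, this direction is admissible in (4.3). By (b), the right side of (4.3) is $o(\bar y^2/\delta)=o(\bar y)$.

Write $F_j':=\nabla F_j(w^k,\omega)^Td$. For a cluster $U$ of $j$, put $\chi_U:=F_j'-s_U$. We claim that

$$
\rho(y_j^k)^2\int_{U^+}\chi_U^2\,dp_k=o(\bar y).\tag{4.7}
$$

By (2.4), the left side is $O\big(\rho(y_j^k)^2M_0(U)(t_U)_+^{2/q}\,\bar y^2\big)$. For a sparse cluster this is $o(\bar y^2/\delta)$ by (4.6). For a dense cluster, $q\le2$ gives $M_0(U)t_U^{2/q}=O(M_1(U))$, so the bound is $O(\mu_j^k(U)\bar y^2)$. This proves (4.7).

(e) *An upper bound on the curvature.* Let $L_1$ be a local Lipschitz constant of the gradients $\nabla F_j$. A sample with $F_j(w^k,\omega)<0$ contributes nothing to the $j$th penalty term near $w^k$. If $F_j=F_j(w^k,\omega)\ge0$, then

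$$
(y_j^k+\tau d_j)^2v_j(w^k+\tau d,\omega)^2\le(y_j^k+\tau d_j)^2\big(F_j+\tau F_j'+\tfrac12L_1\tau^2\|d\|^2\big)^2
$$

for small $|\tau|$, with equality at $\tau=0$. We differentiate the right side twice and use (L) and the boundedness of the multipliers. This gives

$$
D^2\mathcal L_k(w^k;d)\le O(\bar y^2)+\sum_jT_j,\tag{4.8}
$$

where

$$
T_j:=2\rho\int_{\{F_j\ge0\}}\Big(d_j^2F_j^2+4y_j^kd_jF_jF_j'+(y_j^k)^2(F_j')^2\Big)\,dp_k.
$$

(f) *We show that $T_j=o(\bar y)$ for $j\ne i$.* If $\varphi_j(w^*)<0$, then eventually $T_j=0$. If $\varphi_j(w^*)>0$, then $d_j=0$ and $2\rho(y_j^k)^2=\mu_j^k(\Omega)/\mathbb E_kv_j$ is bounded, so $T_j=O(\bar y^2)$.

Let $\varphi_j(w^*)=0$. The first two terms of $T_j$ vanish if $y_j^*=0$. Otherwise they sum to

$$
(d_j/y_j^k)^2\int v_j\,d\mu_j^k+4(d_j/y_j^k)\int F_j'\,d\mu_j^k=O(\bar y^2).
$$

The third term is $o(\bar y)$ by (4.7).

(g) *The term $T_i$.* Summing over the clusters of $i$, we have

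$$
T_i=2\rho\bar y^2\sum_U\int_{U^+}\Big(F_i^2-4s_UF_i+s_U^2+(2s_U-4F_i)\chi_U+\chi_U^2\Big)\,dp_k.
$$

Since $s_U^2M_0(U)\le4M_2(U)$, (4.5) gives $\rho\bar y^2\int_{U^+}(2s_U-4F_i)^2dp_k=O(\bar y)$. By (4.7) and the Cauchy–Schwarz inequality, the terms containing $\chi_U$ contribute $o(\bar y)$.

Apart from these terms, a sparse cluster contributes $2\rho\bar y^2M_2(U)=o(\bar y)$, and a dense cluster contributes

$$
2\rho\bar y^2\Big(M_2(U)-\frac{4M_1(U)^2}{M_0(U)}\Big).
$$

For a dense cluster, (3.1) gives

$$
\frac{4M_1(U)^2}{M_0(U)M_2(U)}\to\frac{2(r+2)}{r+1}>2.
$$

Its contribution is therefore at most $-2\rho\bar y^2M_2(U)$ for large $k$. By (4.5), $T_i\le-\bar ya_i^k+o(\bar y)$.

Together with (f) and (4.8), this yields $D^2\mathcal L_k(w^k;d)\le\gamma_i\bar y+o(\bar y)$. Since $\gamma_i<0$, we have contradicted (4.3). ∎

**Corollary 4.1** *Under the assumptions of Theorem 4.2, replace $f$ by $f+\pi^Tw$. For almost every $\pi$, w.p.1, every $R$-regular limit of a second-order stationary sequence has no biactive index and is strongly stationary.*

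**Proof.** Every biactive index has a leading cluster. For $\pi$ as in Lemma 2.1, condition (4.4) therefore forces $\mathcal I_B=\emptyset$. ∎

### 4.3 Limiting behavior for large penalty parameters

We now show that (1.4) cannot be relaxed to any larger order of growth.

**Theorem 4.3** *Let $R>0$, $\sigma>0$ and $\rho_k\to\infty$. Suppose that one of the following holds:*

(A) *$\limsup_k\rho_k/k^{1+3/R}>0$, with nested samples or independent resampling;*

(B) *$\liminf_k\rho_k/(k/\log k)^{1+3/R}>0$, with independent resampling.*

*Then there is a problem satisfying (L), with $F$ affine in $w$, for which w.p.1 a subsequence of the problems (1.3) has local minimizers converging to a point $w^*$ with the following properties:*

- *$w^*$ is $R$-regular, and each constraint has a unique worst scenario;*
- *$w^*$ is not M-stationary;*
- *$\theta$ decreases linearly along a feasible segment starting at $w^*$.*

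**Proof.** Let $\Omega=[-1,1]$ carry the density $\frac R2|\omega|^{R-1}$, so that $p(|\omega|\le s)=s^R$. There are no constraints $g,h$. We again prescribe the cost. It contains a factor $c_0>0$, chosen below independently of $k$.

(i) Assume (A). Let $n=4$ and $m=3$, and put

$$
F_1=x_1+x_2+x_4\omega-|\omega|,\qquad F_2=x_2+x_4\omega-|\omega|,\qquad F_3=x_3+(x_4+y_1-x_1)\omega-|\omega|.
$$

The cost is $c_0\big(-x_1-y_1-2x_2-x_3+(y_2-1)^2+(y_3-1)^2\big)$.

*The limit points.* Consider any $w^*$ with

$$
x_1^*=x_2^*=x_3^*=y_1^*=0,\qquad y_2^*=y_3^*=1,\qquad|x_4^*|\le2/5.\tag{4.9}
$$

Near $w^*$, each $F_i$ has the form $t+z\omega-|\omega|$ with $|z|<1$. We call $t$ its intercept and $z$ its slope. For $U=\Omega$, we have $C_U(w,s)=[-s/(1+z),\,s/(1-z)]$ for small $s$. Thus (2.3) and (2.4) hold with $r=R$ and $q=1$.

The vectors in Definition 2.3(b) are the gradients of $y_1$, $x_1+x_2$, $x_2$ and $x_3$, so $w^*$ is $R$-regular. Equation (2.1) forces $\mu_1(\Omega)=c_0$ and $\gamma_1=-c_0$, so $w^*$ is not M-stationary. Increasing $x_1$ slightly is feasible and decreases the cost linearly.

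*The samples.* Restrict $k$ to an infinite set on which $\rho_k\ge c_1k^{1+3/R}$, where $c_1>0$. Put $\tau:=k^{-1/R}$, and let $k$ be so large that $4\tau\le1$. Let $E_k$ be the event that exactly two samples lie in $[-4\tau,4\tau]$ and that they are $a$ and $-b$ with $a,b\in[\tau,2\tau]$. Then

$$
\Pr(E_k)=k(k-1)\Big(\frac{2^R-1}{2k}\Big)^2\Big(1-\frac{4^R}k\Big)^{k-2},
$$

which has a positive limit. Under independent resampling, $E_k$ occurs infinitely often w.p.1 by the second Borel–Cantelli lemma. For nested samples, the event that $E_k$ occurs infinitely often has positive probability and is invariant under finite permutations of the samples. It therefore has probability one by the Hewitt–Savage zero-one law [10].

*A change of variables.* On $E_k$, put

$$
\varepsilon:=\Big(\frac{c_0k}{\rho_k}\Big)^{1/3},\qquad\kappa:=\frac\varepsilon{a+b},\qquad\lambda:=\frac{(b,a)^T}{a+b},\qquad\mathbf 1:=(1,1)^T,\qquad\iota:=(1,-1)^T.
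$$

Both entries of $\lambda$ lie in $[1/3,2/3]$. Moreover, $\varepsilon\le4\kappa\tau\le\kappa\le\frac12(c_0/c_1)^{1/3}$, so $\kappa$ is as small as we wish if $c_0$ is small.

Introduce affine coordinates $(Y,P,Q,Z_2,Z_3)$, with $P,Q\in\mathbb R^2$, by

$$
y_1=\varepsilon Y,\qquad y_j=1+\sqrt\varepsilon Z_j\ \ (j=2,3),\qquad\binom{F_2(w,a)}{F_2(w,-b)}=\varepsilon^2P,\qquad\binom{F_3(w,a)}{F_3(w,-b)}=\varepsilon^2Q.
$$

Solving for $x$, we obtain $x_1=\varepsilon X$ with $X:=Y-\kappa\,\iota^T(Q-P)$, and

$$
x_2=\frac{2ab}{a+b}+\varepsilon^2\lambda^TP,\qquad x_3=\frac{2ab}{a+b}+\varepsilon^2\lambda^TQ,\qquad x_4=\frac{a-b+\varepsilon^2\iota^TP}{a+b}.\tag{4.10}
$$

Let $\mathcal O$ be the open set where $y>0$ and where every $F_i$ is positive at $a$ and $-b$ and negative at the other samples. On $\mathcal O$ we have $\Phi_k=\text{const}+c_0\varepsilon H$, where

$$
H:=-X-Y-\varepsilon\lambda^T(2P+Q)+Z_2^2+Z_3^2+Y^2\|X\mathbf 1+\varepsilon P\|^2+y_2^2\|P\|^2+y_3^2\|Q\|^2.
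$$

The function $H$ is polynomial in the coordinates and in $(\sqrt\varepsilon,\kappa,\lambda)$. For $\varepsilon=\kappa=0$ it equals

$$
-2Y+2Y^4+Z_2^2+Z_3^2+\|P\|^2+\|Q\|^2.
$$

This has a nondegenerate minimizer with $Y^3=1/4$ and all other coordinates zero. By the implicit function theorem, $H$ has a local minimizer that tends to this point as $\kappa\to0$, uniformly in $\lambda$ and $\varepsilon\le\kappa$.

*The minimizer lies in $\mathcal O$.* Let

$$
D:=-1+2Y^2(2X+\varepsilon\mathbf 1^TP),\qquad D':=-1+2Y\|X\mathbf 1+\varepsilon P\|^2.
$$

Stationarity in $Y$, $P$ and $Q$ reads $D+D'=0$ and

$$
2y_2^2P=2\varepsilon\lambda-2\varepsilon Y^2(X\mathbf 1+\varepsilon P)-\kappa D\iota,\qquad2y_3^2Q=\varepsilon\lambda+\kappa D\iota.
$$

The first equation gives

$$
2D=D-D'=4XY(Y-X)+O(\varepsilon\|P\|)=O\big(\kappa(\|P\|+\|Q\|)\big).
$$

The other two then give $\|P\|+\|Q\|=O(\varepsilon)$ and, as $\kappa\to0$,

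$$
P/\varepsilon=\lambda-\tfrac14\mathbf 1+o(1),\qquad Q/\varepsilon=\tfrac12\lambda+o(1).
$$

For small $\kappa$, the quantities $P,Q,X,Y,y_2,y_3$ are thus positive, so all $F_i$ are positive at $a$ and $-b$.

By (4.10), the three intercepts are at most $2\tau+O(\kappa\tau)$, and the three slopes have modulus at most $1/3+O(\kappa)$. Fix $c_0$ so small that the positivity just proved holds and these bounds are at most $2.2\tau$ and $2/5$. Then $F_i\le2.2\tau-0.6|\omega|<0$ for $|\omega|>4\tau$.

The minimizer therefore lies in $\mathcal O$ and is a local minimizer of (1.3). Since $\varepsilon,\tau\to0$ as $k\to\infty$, these minimizers accumulate at points of the form (4.9).

(ii) Assume (B), say $\rho_k\ge c_1(k/\log k)^{1+3/R}$ for large $k$. By (i), we may suppose that $\rho_k=o(k^{1+3/R})$.

Let $n=m=1$ and $F=x-|\omega|$, and let the cost be $-c_0(x+y)$. The origin is $R$-regular with $U=\Omega$, $r=R$ and $q=1$. Its multipliers satisfy $\mu(\Omega)=-\gamma=c_0$, and the cost decreases linearly along the feasible ray $\{x\ge0,\ y=0\}$.

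Put $\tau:=(c_0/\rho_k)^{1/(R+3)}$ and $N:=k\tau^R$. Then

$$
N\to\infty,\qquad N\le(c_0/c_1)^{R/(R+3)}\log k.\tag{4.11}
$$

Substitution gives

$$
\Phi_k(\tau X,\tau Y)=c_0\tau\big(-X-Y+Y^2\Psi(X)\big),\qquad\Psi(X):=\frac1N\sum_{\ell=1}^k\Big(X-\frac{|\omega_\ell|}\tau\Big)_+^2.
$$

Where $\Psi(X)>0$, the minimum over $Y$ is attained at $Y=1/(2\Psi(X))$. It equals $-c_0\tau W(X)$, where $W(X):=X+1/(4\Psi(X))$. Suppose that

$$
\Psi(1)>1/8,\qquad W(2)>\max\{W(1),W(2.1)\}.\tag{4.12}
$$

Then $W$ has an interior maximizer on $[1,2.1]$, and this yields a local minimizer of (1.3) of norm $O(\tau)$.

The function $\Psi_0(X):=X^2/4+200(X-2)_+^2$ satisfies (4.12), because it gives $W(1)=2$, $W(2)=2.25$ and $W(2.1)<2.19$. Fix a small absolute constant $\epsilon>0$. Let $E_k$ be the event that, among the numbers $|\omega_\ell|/\tau$,

- exactly $n_1:=\lceil N/4\rceil$ lie in $[0,\epsilon]$;
- exactly $n_2:=\lceil200N\rceil$ lie in $[2,2+\epsilon]$;
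- all others exceed $3$.

On $E_k$ we have $\Psi=\Psi_0+O(\epsilon+1/N)$ on $[1,2.1]$, so (4.12) holds for large $k$.

Put $\pi_1:=\epsilon^R$ and $\pi_2:=(2+\epsilon)^R-2^R$. For large $k$, the multinomial formula gives

$$
\Pr(E_k)\ge\Big(\frac{\pi_1N}{2n_1}\Big)^{n_1}\Big(\frac{\pi_2N}{2n_2}\Big)^{n_2}\exp(-2\cdot3^RN)\ge e^{-CN},
$$

where $C$ depends only on $R$. By (4.11), a sufficiently small $c_0$ gives $\Pr(E_k)\ge1/k$. The second Borel–Cantelli lemma shows that $E_k$ occurs infinitely often w.p.1. The corresponding local minimizers converge to the origin. ∎

**Remark 4.1** Part (ii) uses only the law of $|\omega|$. If $R=l$, we may instead take the uniform distribution on the unit simplex in $\mathbb R^l$ and replace $|\omega|$ by the sum of the coordinates. So $o$ cannot be replaced by $O$ in (1.4) even in the vertex case of Proposition 2.1, with $F$ affine in $(w,\omega)$. For $l=1$, the critical order is $(k/\log k)^4$.

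## 5 Conclusions

We have corrected the first-order convergence theorem for the approximations (1.3) and found the growth rate of $\rho_k$ up to which curvature information improves it. Below the order $(k/\log k)^{1+3/R}$, and under (L), $R$-regular limits of second-order stationary points satisfy (4.4). For almost every linear perturbation of the objective, they are strongly stationary. With independent resampling, (4.4) can fail at or above this order, even for local minimizers.

For nested samples our results determine the exponent but leave a logarithmic gap. We also make no claim of M-stationarity for an unperturbed objective when one biactive index has clusters with different tail exponents.

## Appendix: Proof of Lemma 2.1

Regularity does not depend on $\pi$. Fix an $R$-regular point $\bar w$, and let $\theta$ denote the unperturbed objective.

(i) We first show that, for each cluster $U$ of an index $i$ at $\bar w$, the function $t_U$ has a Lipschitz gradient near $\bar w$. By (2.4), $\nabla F_i(w,\cdot)$ is constant on the set $C_U(w,0)$ of maximizers. By Danskin's theorem [11], $t_U$ is then differentiable, with this constant as its gradient.

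For $w,w'$ near $\bar w$, take $\omega\in C_U(w,0)$ and $\omega'\in C_U(w',0)$, and put

$$
\Delta:=\|\nabla F_i(w,\omega)-\nabla F_i(w,\omega')\|,\qquad s:=F_i(w,\omega)-F_i(w,\omega')\ge0.
$$

Since $F_i(w',\omega)\le F_i(w',\omega')$, assumption (L) gives $s\le\Delta\|w-w'\|+L_1\|w-w'\|^2$. On the other hand, (2.4) and $q\le2$ give $\Delta^2\le L^2s$. Hence $\Delta=O(\|w-w'\|)$, and

$$
\|\nabla t_U(w)-\nabla t_U(w')\|\le\Delta+L_1\|w-w'\|=O(\|w-w'\|).
$$

(ii) Let $G_1,\dots,G_\nu$ list the functions $g_j$ active at $\bar w$, all $h_j$, the coordinates $y_i$ that vanish at $\bar w$, and all $t_U$. On a small open ball $B$ around $\bar w$, their gradients are Lipschitz and linearly independent. Shrink $B$ so that every $g_j$, $y_i$ or $\varphi_i$ that is nonzero at $\bar w$ is nonzero on $B$. Shrink it further so that, for $w\in B$ and $\varphi_i(\bar w)=0$, all maximizers of $F_i(w,\cdot)$ lie in the clusters at $\bar w$.

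At a weakly stationary point $w^*\in B$, equation (2.1) takes the form

$$
\pi=-\nabla\theta(w^*)-\sum_{j\in J}\lambda_j\nabla G_j(w^*),\qquad J:=\{j\mid G_j(w^*)=0\},
$$

where the $\lambda_j$ are the corresponding numbers $\alpha_j$, $\beta_j$, $-\gamma_i$ and $\mu_i(U)$.

Fix $J$ and $j_0\in J$. The pairs $(w^*,\lambda)\in B\times\mathbb R^J$ with $G_j(w^*)=0$ for $j\in J$ and $\lambda_{j_0}=0$ form a $C^1$ manifold of dimension $n+m-1$. The right side above is locally Lipschitz in $(w^*,\lambda)$, so it maps this manifold to a null set. There are finitely many pairs $(J,j_0)$. Thus, for almost every $\pi$, all $\lambda_j$ with $j\in J$ are nonzero at every weakly stationary point in $B$.

(iii) Let such a point $w^*$ be itself $R$-regular, and let $U^*$ be one of its own clusters, with index $i$. A point of $U^*\cap\Omega_i$ belongs to $C_U(w^*,0)$ for some cluster $U$ at $\bar w$ with $t_U(w^*)=0$. On this set, $\nabla F_i(w^*,\cdot)$ is identically $b_{U^*}$. Distinct clusters at $w^*$ have distinct gradients, so $C_U(w^*,0)\subset U^*$. Therefore $\mu_i(U^*)\ge\mu_i(U)>0$.

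Countably many of the balls $B$ cover all $R$-regular points, and the union of their exceptional sets is null. ∎
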